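\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[margin=0.98in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Hc}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{A Tight Lower Bound for Ensembles in Agnostic PAC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Hc$ be a class of binary classifiers of VC dimension at most $d$, let
$L^*$ be its smallest risk, and put $\Lambda=\log(n/d)$, where $n$ is the sample
size. Mathiasen, Qian, and Zhivotovskiy proved that the optimal excess risk has
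order $\sqrt{L^*d/n}+d/n$. We show that no bounded number of empirical risk
minimizers, trained on subsamples specified in advance, can be combined to reach
this rate, although three suffice when $L^*=0$. For $k\le\Lambda$ subsamples
with arbitrary overlaps, every rule for combining the $k$ predictions, even one
that knows the distribution, can be forced to have excess risk of order
\[
 \min\left\{\frac{L^*}{k},\ \sqrt{\frac{L^*d\Lambda}{nkr}}\right\},
 \qquad
 r=\min\left\{k,\ \log\left(e+\frac{nL^*}{kd\Lambda}\right)\right\},
\]
whenever $d/n\le L^*\le\sqrt{d/n}$ and both $n/d$ and $d$ are large enough. For
every $k\ge8$, a thresholded vote attains the optimal rate plus this term in
expectation. In particular, such an ensemble is optimal at all values of $L^*$
with $\Theta(\log(n/d))$ members, and not with fewer.
\end{abstract}

\section{Introduction}

A standard way to improve empirical risk minimization (ERM) is to run it on
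several subsamples and combine the answers \cite{Breiman}. We determine how many
runs this takes in agnostic classification. Let
$\Hc\subseteq\{-1,+1\}^{\mathcal X}$ satisfy $\VC(\Hc)\le d$, where $d\ge1$, and
let $S=((X_i,Y_i))_{i=1}^n$ consist of independent copies of $(X,Y)$. Put
$L(h)=\Prob(h(X)\ne Y)$, $L^*=\min_{h\in\Hc}L(h)$, and\footnote{Measurability and
attainment of the minimum are assumed. Logarithms are natural. The letters $c_0$
and $C$ denote positive universal constants, and $C$ may change between
occurrences.}
\[
 \Lambda=\log(n/d),\qquad \rho=nL^*/d.
\]

At both ends of the range of $L^*$, very few runs are needed. If $L^*$ is a
positive constant, one ERM has the optimal rate. If $L^*=0$, one ERM may lose a
logarithmic factor. Voting removes it, as shown by Hanneke \cite{Hanneke} with
polynomially many subsamples and by Larsen \cite{Larsen} with logarithmically
many bootstrap samples. In fact, three disjoint subsamples are enough, in
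expectation \cite{AHLZ} and with high probability \cite{RZ}.

Between these ends, Hanneke, Larsen, and Zhivotovskiy \cite{HLZ} proved that
proper learners can have excess risk of order $\sqrt{L^*d\log(1/L^*)/n}$. They
also gave an improper learner that avoids the logarithm unless $L^*$ is very
small. Asilis, H{\o}gsgaard, and Velegkas \cite{AHV} aggregated ERMs to obtain
the optimal remainder, with $2.1L^*$ in place of $L^*$. Mathiasen, Qian, and
Zhivotovskiy \cite{MQZ} then constructed a learner satisfying
\begin{equation}\label{eq:optimal}
 L(\widehat h)\le L^*+C\left(\sqrt{\frac{L^*(d+\log(1/\delta))}{n}}
 +\frac{d+\log(1/\delta)}{n}\right)
\end{equation}
with probability at least $1-\delta$, which is best possible. Their learner
orients Boolean cubes of dimension proportional to $n$. However, the weights in
their key isoperimetric lemma are simply the error probabilities of ERM on a
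random half of the sample. This suggests that a few such minimizers might
already give \eqref{eq:optimal}, as they do when $L^*=0$. We show that they do
not.

A \emph{design} of size $k$ is a list $m^1,\ldots,m^k\in\{0,1,2,\ldots\}^n$ of
multiplicity vectors, possibly random, chosen independently of $S$. It yields
hypotheses
\[
 h_s\in\operatorname*{arg\,min}_{h\in\Hc}\sum_{i=1}^nm_i^s\one\{h(X_i)\ne Y_i\},
 \qquad s\in[k].
\]
An \emph{ensemble} of size $k$ outputs $x\mapsto\varphi(h_1(x),\ldots,h_k(x))$,
where $\varphi:\{-1,+1\}^k\to\{-1,+1\}$ may depend on all the data. This
includes bagging, weighted votes, and stacking.

Call a design \emph{$B$-regular} if the following holds with probability at
least $1-1/n$: all multiplicities are at most $B$, and for all $s,s'$,
\[
 |\{i:m_i^s\ne m_i^{s'}\}|
 \le B\,|\operatorname{supp}m^s\mathbin{\triangle}\operatorname{supp}m^{s'}|.
\]
Every design consisting of subsets is $1$-regular, whatever their sizes and
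overlaps. For large $n$, any $k\le\log n$ independent bootstrap samples of size
$n$ are $B$-regular with $B=\lceil\log n\rceil$. Indeed, some multiplicity
exceeds $B$ with probability at most $kn/B!$, and the symmetric differences all
exceed $n/3$ except with exponentially small probability.

The cost of having only $k$ members is
\begin{equation}\label{eq:psi}
 \Psi_k=\min\left\{\frac{L^*}{k},\ \sqrt{\frac{L^*d\Lambda}{nkr}}\right\},
 \qquad
 r=\min\left\{k,\ \log\left(e+\frac{\rho}{k\Lambda}\right)\right\}.
\end{equation}

\begin{theorem}[A lower bound for all ensembles]\label{thm:lower}
Let $n,d,k$ be positive integers and let $B\ge1$ and $L^*$ satisfy
\[
 \Lambda\ge C,\qquad k\le\Lambda,\qquad \frac dn\le L^*\le\sqrt{\frac dn},
 \qquad d\ge(B\rho\Lambda)^{80}.
\]
For every $B$-regular design of size $k$, there are a finite ordered class of VC
dimension at most $d$ and a distribution with optimal risk $L^*$ in this class
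such that, if each $h_s$ is the first minimizer in the order, then
\begin{equation}\label{eq:lower}
 \min_{\varphi:\{-1,+1\}^k\to\{-1,+1\}}
 L\bigl(\varphi(h_1,\ldots,h_k)\bigr)\ge L^*+c_0\Psi_k
\end{equation}
holds both in expectation and with probability at least $9/10$.
\end{theorem}

The minimum in \eqref{eq:lower} is taken after the sample is drawn and uses the
true risk. Thus no amount of additional data for fitting $\varphi$ would help.
For bagging and for disjoint blocks, no choice of tie rule helps either
(Remark~\ref{rem:ties}). The bound is matched by the simplest vote with a fitted
threshold.

\begin{theorem}[A matching vote]\label{thm:upper}
Let $n\ge3d$ and $k\ge8$. Algorithm~\ref{alg:vote} is an ensemble of size $k$
that uses neither $d$ nor $L^*$. For every class with $\VC(\Hc)\le d$, every
deterministic ERM rule, and every distribution, its output satisfies
\[
 \E L(\widehat h)\le L^*+C\left(\sqrt{\frac{L^*d}{n}}+\frac dn+\Psi_k\right).
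\]
\end{theorem}

For $d\ge2$ and $5d/n\le L^*\le1/4$, every learner has worst case expected excess
risk of order at least $\sqrt{L^*d/n}$ \cite[Theorem~14.5]{DGL}. This term
dominates $\Psi_k$ when $k>\Lambda$. Hence, if $\rho\ge5$ and $n,d,L^*$ are as
in Theorem~\ref{thm:lower}, the minimax expected excess risk of regular
ensembles of any size $k\ge8$ has order
\[
 \sqrt{\frac{L^*d}{n}}
 \left(1+\min\left\{\frac{\sqrt\rho}{k},\ \sqrt{\frac{\Lambda}{kr}}\right\}\right).
\]
We note three consequences in this range.
\begin{itemize}
\item For constant $k$ and $\rho\ge\Lambda$, the excess risk has order
$\sqrt{L^*d\log(1/L^*)/n}$. The lower bound of \cite{HLZ} for proper learners
therefore persists for ensembles of bounded size.
\item For $k^2\le\rho\le k\Lambda$, the best possible risk is
$(1+\Theta(1/k))L^*$. The coefficient one in \eqref{eq:optimal} is reached only
as $k\to\infty$.
\item The rate $\sqrt{L^*d/n}$ is attained exactly when $k$ is at least of order
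\[
 \min\left\{\sqrt\rho,\ \sqrt\Lambda+\frac{\Lambda}{\log(e+\rho/\Lambda^2)}\right\}.
\]
This follows by applying the equivalence of $\log(e+xy)\gtrsim x$ and
$\log(e+y)\gtrsim x$ with $x=\Lambda/k$ and $y=\rho/\Lambda^2$. The required size
is not monotone in $L^*$. It rises from a constant to $\log(n/d)$, reached at
$L^*=d\log^2(n/d)/n$, and then falls to $\sqrt{\log(n/d)}$. At the peak, the
condition on $d$ for subsets is only $d\ge\log^{240}(n/d)$.
\end{itemize}

The closest earlier lower bound is that of \cite{HLZ}, from which we borrow the
device of hiding slightly lighter points among many others. Taken alone, this
device is defeated by a vote, because different minimizers err on different
points. Our construction attaches to each hypothesis a gain that cancels these
errors, and prevents $k$ predictions from separating the gain from the errors.
Lower bounds for aggregation are also known in regression \cite{HLZou} and under
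monotone corruptions of the sample \cite{LPS}. Here the data are i.i.d.\ and the
labels are binary. Our upper bound refines \cite[Lemma~2.1]{MQZ} and reuses the
validation step of that paper. A leave-one-out analysis of bagging in realizable
robust learning appears in \cite{Montasser}.

Theorem~\ref{thm:lower} does not cover learners that choose a subsample after
seeing earlier minimizers, or that use very uneven weights. We also leave open
the exact rate for small $d$ and for $L^*>\sqrt{d/n}$, and a high probability
version of Theorem~\ref{thm:upper}.

\section{Balanced mixtures and the lower bound}

We begin with two lemmas that do not involve learning. We then build the class
and the distribution, and prove Theorem~\ref{thm:lower}.

\subsection{Balanced mixtures and sensitive maximizers}

The first lemma provides a signed mixture of product Bernoulli measures. It gives
almost unit mass to the event that a fixed coordinate equals one. Yet among $k$
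coordinates, no pattern with two or more ones has positive mass.

\begin{lemma}[Balanced mixture]\label{lem:balance}
Let $\nu$ be a positive integer with $\nu\le k/4$ or $\nu=k$. There are
$q_0,\ldots,q_\nu\in(0,1/2]$ and real numbers $\lambda_0,\ldots,\lambda_\nu$ such
that $\lambda_1\ge1$,
\begin{equation}\label{eq:balance-size}
 \sum_l\frac{|\lambda_l|}{q_l}\le10^4k\nu,
 \qquad
 \sum_l\lambda_l\ge1-\frac{e^{-\nu}}4\one\{\nu<k\},
\end{equation}
and, for all integers $1\le b\le J\le k$,
\begin{equation}\label{eq:balance}
 \sum_l\lambda_lq_l^{b-1}(1-q_l)^{J-b}\le\one\{b=1\}.
\end{equation}
\end{lemma}

\begin{proof}
For $1\le l\le\nu$, put $q_l=l^2/(e^8k\nu)$. Let $\lambda_l$ be the Lagrange
weights for extrapolation from these nodes to zero:
\[
 \lambda_l=\prod_{l'\in[\nu]\setminus\{l\}}\frac{l'^2}{l'^2-l^2}
 =(-1)^{l-1}\frac{2(\nu!)^2}{(\nu-l)!\,(\nu+l)!}.
\]
These weights sum to one, have absolute value at most two, and satisfy
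$\lambda_1=2\nu/(\nu+1)\ge1$. In particular,
$\sum_{l\ge1}|\lambda_l|/q_l\le(\pi^2/3)e^8k\nu\le9900k\nu$.

Let $f(q)=q^{b-1}(1-q)^{J-b}$, so that $f(0)=\one\{b=1\}$ and $\deg f<k$. If
$\nu=k$, extrapolation is exact, and we take $\lambda_0=0$ and $q_0=1/2$.

If $\nu\le k/4$, take $q_0=2\nu/k$ and $\lambda_0=-e^{-3\nu}$. Then
\eqref{eq:balance-size} holds. By the remainder formula for interpolation, there
is $x\in[0,q_\nu]$ with
\[
 \left|\sum_{l\ge1}\lambda_lf(q_l)-f(0)\right|
 =\frac{|f^{(\nu)}(x)|}{\nu!}\prod_{l\ge1}q_l.
\]
On the complex circle of radius $\nu/k$ around $x$, we have
$|f|\le q_0^{b-1}(1+\nu/k)^k\le q_0^{b-1}e^\nu$. Cauchy's estimate and
$q_l\le\nu/(e^8k)$ bound the remainder by $q_0^{b-1}e^{-7\nu}$. On the other
hand, $f(q_0)\ge q_0^{b-1}(1-q_0)^k\ge q_0^{b-1}e^{-4\nu}$. The term
$\lambda_0f(q_0)$ therefore cancels the remainder, which proves
\eqref{eq:balance}.
\end{proof}

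The second lemma says that the largest of many independent sums cannot be located
without seeing nearly all of their variance.

\begin{lemma}[Sensitivity of the maximizer]\label{lem:chaos}
Let $\xi_{ic}$, for $i$ in a finite set $I$ and $c\in[M]$, be independent. Assume
that the law of $\xi_{ic}$ does not depend on $c$ and is supported on an interval
of length at most $A$. Put $Z_c=\sum_i\xi_{ic}$, $v=\Var(Z_1)>0$, and
$\ell=\sqrt{2\log M}$. Suppose that $I'\subseteq I$ and $0<\alpha\le1$ satisfy
\[
 \sum_{i\in I'}\Var(\xi_{i1})\ge\alpha v,\qquad
 \alpha\ell\ge100,\qquad \sqrt v\ge16A\ell/\alpha.
\]
If a random index $\widehat c\in[M]$ is independent of
$(\xi_{ic})_{i\in I',c\in[M]}$, then
\[
 \Prob\left(Z_{\widehat c}=\max_cZ_c\right)\le\frac{100}{(\alpha\ell)^2}.
\]
\end{lemma}

\begin{proof}
Center the variables and rescale so that $v=1$. Then $A\ell\le\alpha/16$. An
exponential tilt of $\xi_{i1}$ with parameter in $[0,\ell]$ has density between
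$e^{-\alpha/16}$ and $e^{\alpha/16}$, and so changes the variance by a factor in
the same range. Thus $\psi(\theta)=\log\E e^{\theta Z_1}$ satisfies
$e^{-\alpha/16}\le\psi''\le e^{\alpha/16}$ on $[0,\ell]$. At
$\theta=(1-\alpha/8)\ell$, this gives
\[
 \psi'(\theta)\ge\left(1-\frac{3\alpha}{16}\right)\ell,
 \qquad
 \theta\psi'(\theta)-\psi(\theta)=\int_0^\theta x\psi''(x)\,dx
 \le\left(1-\frac\alpha8\right)\frac{\ell^2}2.
\]
Under the tilted law, $|Z_1-\psi'(\theta)|\le2$ with probability at least $1/2$,
by Chebyshev's inequality. Undoing the tilt, we obtain
\[
 M\,\Prob\bigl(Z_1\ge\psi'(\theta)-2\bigr)
 \ge\tfrac12\exp\bigl(\alpha\ell^2/16-2\ell\bigr)\ge\ell.
\]
Since $\alpha\ell/16>2$, it follows that $\max_cZ_c>(1-\alpha/4)\ell$ except with
probability $e^{-\ell}$.

Now let $Z'_c=\sum_{i\notin I'}\xi_{ic}$. The same variance comparison gives
\[
 \log\E e^{\ell Z_c'}\le e^{\alpha/16}(1-\alpha)\ell^2/2
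 \le(1-15\alpha/16)\ell^2/2.
\]
Hence $\max_cZ_c'\le(1-3\alpha/8)\ell$ except with probability
$e^{-3\alpha\ell^2/32}\le e^{-\ell}$. By independence,
$Z_{\widehat c}-Z'_{\widehat c}$ has mean zero and variance at most one. It exceeds
$\alpha\ell/8$ with probability at most $64/(\alpha\ell)^2$. Outside these three
events, $Z_{\widehat c}\le(1-\alpha/4)\ell<\max_cZ_c$. Their probabilities sum to
at most $100/(\alpha\ell)^2$.
\end{proof}

\begin{remark}[Related ideas]
Interpolation at squares is familiar from the dual polynomial for OR
\cite{Spalek}. The additional node $q_0$ makes the error in
Lemma~\ref{lem:balance} one sided, which is needed for the exact value of $r$.
Lemma~\ref{lem:chaos} is a quantitative instance of chaos in the random energy
model; see \cite{Chatterjee} for the Gaussian theory. Its proof uses the classical
change of measure of Cram\'er.
\end{remark}

\subsection{The class and the distribution}

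Assume the conditions of Theorem~\ref{thm:lower}, and put $Q=d^{1/80}$. Then
$Q\ge B\rho\Lambda$ and $1\le\rho\le\sqrt{n/d}$. Numerical inequalities below use
that $\Lambda$, and hence $Q$, exceeds a large constant.

Let $K=\rho/(k\Lambda)$. Set $\nu=\lceil\log(e+K)\rceil$ if this number is at most
$k/4$, and $\nu=k$ otherwise. Take $(q_l,\lambda_l)$ from Lemma~\ref{lem:balance},
and define
\begin{gather*}
 a=\frac{L^*}{2\cdot10^4k\nu},\qquad
 \eta=\frac12\min\left\{1,\sqrt{\frac\nu K}\right\},\qquad
 t=\lfloor d/2\rfloor,\qquad p=\frac at,\\
 G=\lceil\Lambda^3/\eta\rceil,\qquad
 N=\lceil(n/d)^{1/8}\rceil,\qquad
 M=\lceil\exp(Q^{34}/2)\rceil.
\end{gather*}
We have $\Psi_k=(L^*/k)\min\{1,(rK)^{-1/2}\}$. Also $\nu\le8r$, and
$r\le1+K$ implies $r\le2\max\{1,\sqrt{rK}\}$. Consequently,
\begin{equation}\label{eq:gap-size}
 \eta a=\frac{L^*}{4\cdot10^4k}\min\left\{\frac1\nu,\frac1{\sqrt{\nu K}}\right\}
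 \ge10^{-6}\Psi_k.
\end{equation}
From $\nu\le k\le\Lambda$, $1/\eta\le2\sqrt\rho$, and $d/3\le t\le d/2$, we further
obtain
\begin{equation}\label{eq:parameters}
 \begin{gathered}
 Q^{-3}\le np\le\frac Q{10},\qquad
 n\eta^2p\le\frac\Lambda{16}\le\frac{\log N}2,\qquad
 \sqrt{\frac{\log M}t}\le Q^{-22},\\
 G\le Q^4,\qquad aGN\le8\Lambda^3e^{-\Lambda/8}\le\frac14.
 \end{gathered}
\end{equation}

The instance space is the disjoint union of a point $x_0$, a \emph{core}
$\{0,1\}^M$, and a set of \emph{cells} $[t]\times[G]\times[N]$. The cell
$(j,g,\sigma)$ belongs to \emph{row} $j$ and to \emph{group} $(j,g)$. Each
\emph{key} $c\in[M]$ is assigned one group $\gamma_j(c)\in[G]$ in each row $j$.
For $c\in[M]$ and $\sigma\in[N]^t$, let $h_{c,\sigma}$ equal $+1$ precisely on
\[
 \{x\in\{0,1\}^M:x_c=1\}\ \cup\ \{(j,\gamma_j(c),\sigma_j):j\in[t]\}.
\]
Let $\Hc_\gamma$ consist of these hypotheses, ordered lexicographically by
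$(c,\sigma)$. A shattered set contains at most $\log_2M$ core points and at most
one cell of each row. Hence $\VC(\Hc_\gamma)\le\log_2M+t\le d$.

The distribution $P_z$ is indexed by the choice of one \emph{light} cell
$z(j,g)\in[N]$ in each group. It has three parts.
\begin{itemize}
\item Every cell has label $-1$. A light cell has mass $(1-\eta)p$, and every other
cell has mass $p$. The total is at most $aGN\le1/4$.
\item The core carries a mixture. Component $l$ has mass $a|\lambda_l|/q_l$, label
$\operatorname{sign}(\lambda_l)$, and independent Bernoulli$(q_l)$ coordinates. By
\eqref{eq:balance-size}, the total is at most $L^*/2$.
\item The pair $(x_0,+1)$ has mass $\mu$, and $(x_0,-1)$ has all the remaining mass.
\end{itemize}
Let $L_0=\Prob(Y=+1)$, the risk of the constant classifier $-1$. Relative to this
classifier, every hypothesis gains $a\sum_l\lambda_l$ on the core and loses the mass
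of its $t$ cells. The smallest risk in the class is therefore
$L_0-a\sum_l\lambda_l+(1-\eta)a$. If $\nu<k$, then
$e^{-\nu}/4\le1/(4(e+K))\le\eta/2$. Thus $\sum_l\lambda_l\ge1-\eta/2$ in all cases,
and the smallest risk is at most $L_0-\eta a/2$. For $\mu=0$ it lies in
$[0,L^*/2]$, so we can choose $\mu\le L^*$, independently of $\gamma$ and $z$, to
make it exactly $L^*$. Then
\begin{equation}\label{eq:gap}
 L^*+\frac{\eta a}2\le L_0\le\frac{3L^*}2\le P_z(x_0,-1).
\end{equation}

\subsection{The predictions of an ensemble}

By \eqref{eq:gap}, it is enough to show that no function of $h_1,\ldots,h_k$ is much
better than the constant $-1$. Draw all $\gamma_j(c)$ and $z(j,g)$ independently
and uniformly. Probabilities in this subsection are over these variables, the
design, and $S\sim P_z^n$. Note that $\gamma$ is independent of $z$, $S$, and the
design.

Let $n_s(j,g)$ be the smallest $m^s$-weighted sample count among the cells of group
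$(j,g)$, and let $\sigma_s(j,g)$ be the first cell attaining it. The key $c_s$ of
$h_s$ maximizes
\begin{equation}\label{eq:score}
 Z^s_c=\sum_{i:\,X_i\text{ in the core}}m^s_iY_i(X_i)_c
 -\sum_{j=1}^tn_s(j,\gamma_j(c)),
\end{equation}
and in row $j$ the hypothesis $h_s$ selects the cell $\sigma_s(j,\gamma_j(c_s))$.

Call $s,s'$ \emph{close} if $m^s$ and $m^{s'}$ differ in at most $Q^{-6}/p$
coordinates, and \emph{far} otherwise. Call a group \emph{unstable} if
$\sigma_s(j,g)\ne\sigma_{s'}(j,g)$ for some close pair. Let $U_s$ count the rows $j$
in which the group $(j,\gamma_j(c_s))$ is unstable or is also assigned to a key
$c_{s'}\ne c_s$. Let $V_s$ count the rows in which $h_s$ selects a light cell.

\begin{lemma}[Keys]\label{lem:keys}
With probability at least $1-Q^{-5}$, no far pair has $c_s=c_{s'}$.
\end{lemma}

\begin{lemma}[Cells]\label{lem:cells}
We have $\E\sum_{s=1}^kp(U_s+\eta V_s)\le\eta a/80$.
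\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\mathbf h=(h_1,\ldots,h_k)$. The best rule follows the more likely label on
each pattern of predictions. Its advantage over the constant $-1$ is
\[
 \Gamma=L_0-\min_\varphi L(\varphi(\mathbf h))
 =\sum_{\pi\in\{-1,+1\}^k}
 \Bigl(P_z(\mathbf h(X)=\pi,Y=+1)-P_z(\mathbf h(X)=\pi,Y=-1)\Bigr)_+.
\]
Partition $[k]$ into $J\le k$ clusters according to the value of $c_s$. On the event
of Lemma~\ref{lem:keys}, any two members of a cluster are close. We bound each term
of $\Gamma$ on this event.

Positive labels occur only at $x_0$ and in the core, so only patterns that are
constant on every cluster can contribute. The pattern identically equal to $-1$
contributes nothing, by \eqref{eq:gap}. If a pattern equals $+1$ on exactly $b\ge1$
clusters, then its positive mass in the core minus its negative mass in the core is
\[
 \sum_l\frac{a\lambda_l}{q_l}\,q_l^b(1-q_l)^{J-b}\le a\one\{b=1\},
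\]
by \eqref{eq:balance}. Only the case $b=1$ remains.

Consider the pattern that equals $+1$ exactly on the cluster of $s$. In each row not
counted by $U_s$, all members of this cluster select the same cell, and no other
member of the ensemble selects it. These cells have the given pattern and label
$-1$, and their total mass is at least $a-pU_s-\eta pV_s$. The pattern therefore
contributes at most $p(U_s+\eta V_s)$.

Outside the event of Lemma~\ref{lem:keys}, we use
$\Gamma\le L_0\le3\cdot10^4k\nu a\le Q^3\eta a$. The two lemmas now give
\[
 \E\Gamma\le\frac{\eta a}{80}+\frac{\eta a}{Q^2}\le\frac{\eta a}{40}.
\]
Fix $\gamma$ and $z$ for which the conditional expectation obeys the same bound.
Since $\Gamma\ge0$, Markov's inequality gives $\Gamma\le\eta a/4$ with probability at
least $9/10$. By \eqref{eq:gap},
$\min_\varphi L(\varphi(\mathbf h))\ge L^*+\eta a/2-\Gamma$. Both assertions follow
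from \eqref{eq:gap-size}, with $c_0=10^{-7}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:keys}]
Condition on $z$ and on the design. At a cost of $1/n\le Q^{-80}$ in probability,
assume that the design satisfies the regularity inequalities. Each far pair can then
be ordered so that
\[
 F_{s,s'}=\operatorname{supp}m^s\setminus\operatorname{supp}m^{s'}
 \quad\text{satisfies}\quad
 |F_{s,s'}|\ge\frac{Q^{-6}}{2Bp}\ge\frac{Q^{-7}}{2p}.
\]
Reveal all observations outside the core. For those in the core, reveal only the
mixture component. We claim that, except with probability $Q^{85}e^{-Q}$:
\begin{enumerate}
\item[(i)] the first cell of every group contains at most $Q$ observations;
\item[(ii)] the core contains at most $Q^2t$ observations;
\item[(iii)] for every far pair, at least $tQ^{-7}/(4q_1)$ observations indexed by
$F_{s,s'}$ come from component $1$.
\end{enumerate}
These counts are binomial. Their means are at most $Q/10$ in (i) and at most
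$nL^*/2\le2Qt$ in (ii). In (iii) the mean is at least $tQ^{-7}/(2q_1)\ge Q^{72}$,
since component $1$ has mass at least $tp/q_1$. By the Chernoff bounds, each of the at
most $tG+1+k^2\le Q^{85}$ requirements fails with probability at most $e^{-Q}$.

Condition on an outcome satisfying (i)--(iii), and fix a far pair. The core
coordinates and $\gamma$ are still random. The summands in \eqref{eq:score} are
therefore independent, both within each sum and across keys, and their laws do not
depend on $c$. By (i), each lies in an interval of length at most $BQ\le Q^2$. By
(ii), the variance $v$ of $Z_c^s$ is at most $B^2Q^2t+Q^4t\le2Q^4t$.

Let $I'$ index the observations in (iii). Each contributes at least
$q_1(1-q_1)\ge q_1/2$ to the variance, so together they contribute at least $tQ^{-8}$.
They have multiplicity zero in $m^{s'}$, and hence $c_{s'}$ is independent of their
coordinates. We apply Lemma~\ref{lem:chaos} with
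\[
 \widehat c=c_{s'},\qquad A=Q^2,\qquad\alpha=Q^{-13},\qquad
 Q^{17}\le\ell\le2Q^{17}.
\]
Its last condition holds because $v\ge tQ^{-8}\ge Q^{71}$. Since $c_s$ maximizes
$Z_c^s$, we get $\Prob(c_s=c_{s'})\le100Q^{-8}$. The total failure probability is at
most $Q^{-80}+Q^{85}e^{-Q}+100k^2Q^{-8}\le Q^{-5}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
The keys $c_s$ depend on the observations in the cells, so we use bounds that are
uniform over all keys. If $f:[t]\times[G]\to[0,1]$ is independent of $\gamma$, then
Hoeffding's maximal inequality and \eqref{eq:parameters} give
\begin{equation}\label{eq:uniform}
 \E\max_{c}\frac1t\sum_{j=1}^tf(j,\gamma_j(c))\le\max_{j,g}\E f(j,g)+Q^{-22}.
\end{equation}
Applying the same inequality to the fewer than $M^2$ pairs of keys gives
\begin{equation}\label{eq:collisions}
 \E\max_{c\ne c'}\frac1t\sum_{j=1}^t\one\{\gamma_j(c)=\gamma_j(c')\}
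 \le\frac1G+Q^{-22}.
\end{equation}

Fix a group and a close pair. Discard the observations on which the two multiplicity
vectors differ, and find the first cell of smallest weighted count. Given $z$ and the
design, this cell is independent of the discarded observations. One of them falls in
it with probability at most $Q^{-6}$. If none does, it is the first minimizer for both
vectors, because restoring observations can only increase the other counts. Thus a
group is unstable with probability at most $k^2Q^{-6}\le Q^{-4}$. Instability is
independent of $\gamma$, so \eqref{eq:uniform} and \eqref{eq:collisions} imply
\begin{equation}\label{eq:U}
 \frac{\E U_s}t\le Q^{-4}+\frac kG+(k+1)Q^{-22}\le2Q^{-4}+\frac kG.
\end{equation}

For $V_s$, let $f(j,g)=\max_\sigma\Prob(z(j,g)=\sigma\mid S)$. Then $\E f(j,g)$ is the
success probability of the best guess of $z(j,g)$ from $S$. Let $E_\sigma$ be the event
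that this guess equals $\sigma$. Condition on all other entries of $z$, write
$P_\sigma$ for the distribution with $z(j,g)=\sigma$, and put
$\overline P=N^{-1}\sum_\sigma P_\sigma$. Direct calculation gives
\[
 \chi^2(P_\sigma\,\|\,\overline P)=\frac{\eta^2p(1-1/N)}{1-\eta/N}\le\eta^2p.
\]
Two applications of the Cauchy--Schwarz inequality, followed by
\eqref{eq:parameters}, yield
\[
 \frac1N\sum_\sigma P_\sigma^n(E_\sigma)
 \le\frac{e^{n\eta^2p/2}}N\sum_\sigma\sqrt{\overline P^{\,n}(E_\sigma)}
 \le\frac{e^{n\eta^2p/2}}{\sqrt N}\le N^{-1/4}.
\]
Hence $\E f(j,g)\le N^{-1/4}$. Given $S$, $\gamma$, and the design, the hypothesis $h_s$
is fixed, and its cell in row $j$ is light with probability at most
$f(j,\gamma_j(c_s))$. By \eqref{eq:uniform}, $\E V_s/t\le N^{-1/4}+Q^{-22}$.

We combine this with \eqref{eq:U}, using $pt=a$, $k/\eta\le2Q$, and
$\eta G\ge\Lambda^3$:
\[
 \frac1{\eta a}\,\E\sum_{s=1}^kp(U_s+\eta V_s)
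 \le4Q^{-3}+\frac1\Lambda+\Lambda e^{-\Lambda/32}+Q^{-21}\le\frac1{80}.\qedhere
\]
\end{proof}

\begin{remark}[Other tie rules]\label{rem:ties}
The order on $\Hc_\gamma$ was used only to compare close pairs. By
\eqref{eq:parameters}, such a pair differs in at most $n/\Lambda^3$ coordinates. A
partition of the sample into $k$ equal blocks has no close pairs $s\ne s'$.
Independent half-samples and bootstrap samples of size $n$ have none except with
exponentially small probability, which can be absorbed in Lemma~\ref{lem:keys}. For
these designs, the proof applies to any ERM rule, fixed in advance, that sees only the
class and its own subsample.
\end{remark}

\section{From leave-one-out bounds to a matching vote}

We now prove Theorem~\ref{thm:upper}. Notation introduced for the construction in the
previous section is no longer in force. Fix a deterministic ERM rule, and write $h_T$
for its output on the observations indexed by $T$, taken in increasing order.

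\begin{algorithm}[H]
\caption{The thresholded vote.}
\label{alg:vote}
\textbf{Inputs:} A sample of size $n$ and an integer $k$.\\
\textbf{Output:} A classifier $\widehat h$.
\begin{algorithmic}[1]
 \STATE Draw independent uniform subsets $T_1,\ldots,T_k$ of
 $\{1,\ldots,\lfloor n/2\rfloor\}$, and compute $h_s=h_{T_s}$.
 \STATE For $\theta\in\{0,\ldots,k+1\}$, let $f_\theta(x)=+1$ if at least $\theta$ of the
 values $h_s(x)$ equal $+1$, and let $f_\theta(x)=-1$ otherwise.
 \STATE Return the first $f_\theta$ with the fewest errors on the remaining
 $\lceil n/2\rceil$ observations.
\end{algorithmic}
\end{algorithm}

Let $L^\circ=\min_\theta L(f_\theta)$. We bound $\E L^\circ$ by choosing a distribution
on thresholds. This distribution is used only in the analysis.

\subsection{Half-sample error probabilities}

Put $n'=\lfloor n/2\rfloor+1$ and fix $n'$ labeled observations. Let $R$ be the smallest
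number of errors that a member of $\Hc$ makes on them. For a uniform subset
$T\subseteq[n']$, define
\[
 w_i=\Prob_T\bigl(h_T(X_i)\ne Y_i\mid i\notin T\bigr).
\]
The first inequality below is from \cite[Lemma~2.1]{MQZ}. We repeat its argument to
cover arbitrary tie rules and to obtain the second inequality.

\begin{lemma}\label{lem:half}
For every $D\subseteq[n']$,
\begin{equation}\label{eq:subset}
 \sum_{i\in D}w_i\le R+60\sqrt{d|D|}.
\end{equation}
Moreover, for every $u\ge1$,
\begin{equation}\label{eq:truncated}
 \sum_iw_i\le R+61\sqrt{d(u+\Lambda)\sum_i\min\{w_i,1/u\}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $e_i=\one\{h_T(X_i)\ne Y_i\}$, and let $\varepsilon_i$ be $-1$ on $T$ and $+1$
elsewhere. Then
\begin{equation}\label{eq:split}
 w_i=2\E e_i\one\{i\in T\}+2\E\varepsilon_ie_i.
\end{equation}
Comparing $h_T$ with a hypothesis that makes $R$ errors gives
$2\E\sum_{i\in T}e_i\le R$. The chaining bound recorded in \cite[Section~2]{MQZ} states
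that $\E\max_{h\in\Hc}\sum_{i\in D}\varepsilon_ih(X_i)\le60\sqrt{d|D|}$. As
$2e_i=1-Y_ih_T(X_i)$, it implies $2\E\sum_{i\in D}\varepsilon_ie_i\le60\sqrt{d|D|}$.
Summing \eqref{eq:split} over $D$ proves \eqref{eq:subset}.

Next, put $W=\sum_{i\notin D}w_i$ and $\Delta=\E\sum_{i\notin D}\varepsilon_ie_i$. By
Sauer's lemma, the class has at most $e^{2d\Lambda}$ error patterns on the observations.
Since $\E e^{2\lambda(\varepsilon_i-\lambda)}\le1$ for every $\lambda>0$, the exponential
moment bound for a maximum gives
\[
 \Delta-\lambda\,\E\sum_{i\notin D}e_i\le\frac{d\Lambda}\lambda.
\]
We also have $\E\sum_{i\notin D}e_i=W-\Delta$. If $\Delta\ge0$, optimizing over $\lambda$
therefore yields $\Delta\le2\sqrt{d\Lambda W}$, and this bound is trivial otherwise.
Summing \eqref{eq:split} over all $i$, we get
\[
 \sum_iw_i\le R+60\sqrt{d|D|}+4\sqrt{d\Lambda W}.
\]
For $D=\{i:w_i>1/u\}$, both $|D|/u$ and $W$ are at most $\sum_i\min\{w_i,1/u\}$. The
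Cauchy--Schwarz inequality now gives \eqref{eq:truncated}.
\end{proof}

\subsection{Distributions on thresholds}

Call $\beta=(\beta_0,\ldots,\beta_k)$ \emph{admissible} if it is nondecreasing,
$\beta_0=0$, and $\beta_{k-j}=1-\beta_j$ for every $j$. Put
\[
 \Phi_\beta(w)=\sum_{j=0}^k\beta_j\binom kjw^j(1-w)^{k-j}.
\]
If $\Prob(\theta\le j)=\beta_j$ and exactly $j$ voters are wrong at a point, then
$f_\theta$ is wrong there with probability $\beta_j$, whichever the label is. Given the
training observations and a test point, the number of wrong voters is binomial. Its
success probability has the same law as each $w_i$ computed from $n'$ i.i.d.\
observations. Hence, for every admissible $\beta$,
\begin{equation}\label{eq:loo}
 n'\,\E L^\circ\le\E\sum_{i=1}^{n'}\Phi_\beta(w_i),
 \qquad\text{and}\qquad \E R\le n'L^*.
\end{equation}

The choice $\beta_j=j/k$ gives $\Phi_\beta(w)=w$. The next lemma perturbs it so as to gain
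a multiple of the truncated sum in \eqref{eq:truncated}. The truncation level $1/u$ can be
much smaller than $1/k$, and this is the source of the factor $r$.

\begin{lemma}\label{lem:polynomial}
Let $g$ be an integer with $2\le g\le k/4$, and put $u=g^2$ and
$\kappa=ue^{-8u/k}/(8k)$. There is an admissible $\beta$ such that, for all $w\in[0,1]$,
\[
 \Phi_\beta(w)\le w-\kappa\left(\frac{\min\{w,1/u\}}{20}-\frac{5w}u\right).
\]
\end{lemma}

\begin{proof}
Let $F$ be the polynomial of degree $g-1$ given by the Fej\'er kernel,
\[
 F(\sin^2\phi)=\left(\frac{\sin g\phi}{g\sin\phi}\right)^2
 =1-\frac2{g^2}\sum_{j,l=1}^g\sin^2((j-l)\phi).
\]
It maps $[0,1]$ into $[0,1]$. For $0\le\phi\le\pi/(2g)$, the second expression gives
$1-F\ge4(g^2-1)\phi^2/(3\pi^2)\ge u\phi^2/10$. For $\pi/(2g)\le\phi\le\pi/2$, the first
gives $F\le1/2$. Thus $1-F(y)\ge\min\{uy,1\}/10$ on $[0,1]$. Define
\[
 \chi(w)=(2w-1)\bigl(1-F(4w(1-w))\bigr).
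\]
This polynomial has degree less than $2g$, vanishes at zero, satisfies
$\chi(1-w)=-\chi(w)$, and has absolute value at most one on $[0,1]$. Treating $w\le1/4$
and $w>1/4$ separately, we find
\begin{equation}\label{eq:chi}
 \frac{\chi(w)}u\le-\frac{\min\{w,1/u\}}{20}+\frac{5w}u.
\end{equation}

Write $\chi(w)=\sum_jb_j\binom kjw^j(1-w)^{k-j}$. Then $b_0=0$ and $b_{k-j}=-b_j$. We claim
that
\begin{equation}\label{eq:coefficients}
 |b_j|\le4e^{8u/k}.
\end{equation}
Given this, $\beta_j=j/k+\kappa b_j/u$ differs from $j/k$ by at most $1/(2k)$. It is
therefore admissible, and \eqref{eq:chi} proves the lemma.

To prove \eqref{eq:coefficients}, fix $0<j<k$ and put $x=j/k$. For $|\phi|<\pi$, let
\[
 \zeta=1-x+xe^{\mathrm i\phi},\qquad z=xe^{\mathrm i\phi}/\zeta,\qquad
 y=2\sqrt{x(1-x)}\,|\sin(\phi/2)|.
\]
The $j$th Fourier coefficient of $\phi\mapsto\zeta^k\chi(z)$ is
$b_j\Prob(\Bin(k,x)=j)$. By Bernstein's inequality \cite[Chapter~4]{DeVoreLorentz}, a
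polynomial of degree at most $2g$ that is bounded by one on $[0,1]$ is bounded at $z$ by
$\varrho^{2g}$, where $\varrho\ge1$ solves $|z|+|1-z|=(\varrho+1/\varrho)/2$. Here
$|z|+|1-z|=1/|\zeta|$ and $|\zeta|^2=1-y^2$, so $\varrho=(1+y)/|\zeta|$. Since $2g\le k/2$,
\[
 |\zeta^k\chi(z)|\le(1-y^2)^{k/4}(1+y)^{2g}
 \le e^{-ky^2/4+2gy}\le e^{8u/k}e^{-ky^2/8}.
\]
Using $y^2\ge4x(1-x)\phi^2/\pi^2$ and integrating over $\phi$, we obtain
\[
 |b_j|\,\Prob(\Bin(k,x)=j)\le e^{8u/k}\sqrt{\frac{\pi}{2kx(1-x)}}.
\]
The standard estimate $\Prob(\Bin(k,x)=j)\ge(8kx(1-x))^{-1/2}$
\cite[Chapter~10, Lemma~7]{MacWilliamsSloane} gives \eqref{eq:coefficients}.
\end{proof}

\begin{remark}
The exponent in \eqref{eq:coefficients} is the squared degree divided by $k$, up to a
constant. The same exponent appears in the theorem of Coppersmith and Rivlin \cite{CR} on
polynomials bounded at equally spaced points.
\end{remark}

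\subsection{The risk of the vote}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\mathcal E=(n/d)(\E L^\circ-L^*)$, and recall that $n/2\le n'\le n$. We prove two
bounds on $\mathcal E$, combine them, and then account for validation.

For the first bound, take an integer $2\le s\le k/4$ and the admissible sequence
$\beta_j=\min\{1,(j-s)_+/(k-2s)\}$. Let $\tau$ be the $s$th smallest of $k-1$ independent
uniform variables on $[0,1]$. The derivative of $w\mapsto\E(\Bin(k,w)-s)_+$ equals
$k\Prob(\tau\le w)$. Therefore
\[
 \Phi_\beta(w)\le\frac k{k-2s}\,\E_\tau(w-\tau)_+
 \le\left(1+\frac{4s}k\right)\E_\tau(w-\tau)_+.
\]
Applying \eqref{eq:subset} to $D=\{i:w_i>\tau\}$ gives
\[
 \sum_i(w_i-\tau)_+\le R+60\sqrt{d|D|}-\tau|D|\le R+\frac{900d}\tau.
\]
Since $\E\tau^{-1}=(k-1)/(s-1)\le2k/s$, inequality \eqref{eq:loo} yields
$\mathcal E\le C(s\rho/k+k/s)$. We choose the allowed $s$ nearest to $k/\sqrt{1+\rho}$ and
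obtain
\begin{equation}\label{eq:first}
 \mathcal E\le C\left(1+\sqrt\rho+\frac\rho k\right).
\end{equation}

For the second bound, take $g,u,\kappa$ as in Lemma~\ref{lem:polynomial}, with $u\ge k/8$.
Write
\[
 W=\E\sum_iw_i,\qquad A=\E\sum_i\min\{w_i,1/u\},\qquad H=d(u+\Lambda).
\]
By \eqref{eq:truncated} and Jensen's inequality, $W\le n'L^*+61\sqrt{HA}$. If
$A\ge200W/u$, the sequence from Lemma~\ref{lem:polynomial} gives
\[
 n'\,\E L^\circ\le n'L^*+61\sqrt{HA}-\frac{\kappa A}{40}\le n'L^*+\frac{CH}\kappa.
\]
If $A<200W/u$, then $W\le n'L^*+C\sqrt{HW/u}$. Solving for $W$ and using $\beta_j=j/k$, we
get
\[
 n'\,\E L^\circ\le W\le n'L^*+C\left(\sqrt{\frac{n'L^*H}u}+\frac Hu\right).
\]
As $1/\kappa\le64e^{8u/k}$, both cases imply
\begin{equation}\label{eq:second}
 \mathcal E\le C\left(\sqrt{\rho\left(1+\frac\Lambda u\right)}+e^{8u/k}(u+\Lambda)\right).
\end{equation}

Now put $K=\rho/(k(k+\Lambda))$ and $r'=\min\{k,\log(e+K)\}$. We claim that
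\begin{equation}\label{eq:third}
 \mathcal E\le C\left(1+\sqrt\rho+\sqrt{\frac{\rho\Lambda}{kr'}}\right).
\end{equation}
If $K\le e^{16}$, this follows from \eqref{eq:first}, because
$\rho/k=\sqrt{K\rho(1+\Lambda/k)}$ and $r'\le17$. Otherwise, let
\[
 g=\left\lfloor\min\left\{k/4,\ \sqrt{(k\log K)/32}\right\}\right\rfloor.
\]
Then $g\ge2$, $u\ge k/8$, and $u\ge kr'/256$. Furthermore, $e^{16u/k}\le\sqrt K$ and
\[
 u(u+\Lambda)\le(\log K)^2k(k+\Lambda)\le\sqrt K\,k(k+\Lambda).
\]
Multiplying these two inequalities shows that
$e^{16u/k}(u+\Lambda)^2\le\rho(1+\Lambda/u)$. The first term in \eqref{eq:second} thus
dominates the second, and \eqref{eq:third} follows.

If $k\le\Lambda$, then $r'\ge r/2$. If $k>\Lambda$, the last term of \eqref{eq:third} is at
most $\sqrt\rho$. In either case, \eqref{eq:first} and \eqref{eq:third} give
\begin{equation}\label{eq:oracle}
 \E L^\circ\le L^*+C\left(\sqrt{\frac{L^*d}n}+\frac dn+\Psi_k\right).
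\end{equation}

It remains to compare $\widehat h$ with the best threshold. Given $h_1,\ldots,h_k$, the
classifiers $f_\theta$ are the thresholds of the fixed score $k^{-1}\sum_sh_s$, and the last
$\lceil n/2\rceil$ observations are independent of it. In this situation,
\cite[Lemma~3.3]{MQZ} states that, for every $0<\delta<1$, with probability at least
$1-\delta$,
\[
 L(\widehat h)\le L^\circ+223000\left(
 \sqrt{\frac{L^\circ\log(12/\delta)}{\lceil n/2\rceil}}
 +\frac{\log(12/\delta)}{\lceil n/2\rceil}\right).
\]
Integrating over $\delta$ and applying Jensen's inequality gives
$\E L(\widehat h)\le\E L^\circ+C(\sqrt{\E L^\circ/n}+1/n)$. Substitute \eqref{eq:oracle} and
use $\sqrt{(L^*+x)/n}\le\sqrt{L^*/n}+x+1/n$ for $x\ge0$. This completes the proof.
\end{proof}

\appendix

\section{AI disclosure}

The results and the text of this paper were produced by Claude, an AI model, starting from
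the proof of \cite[Lemma~2.1]{MQZ}. The proofs have not been refereed or formally verified.
No attempt was made to optimize the constants or the exponent $80$.

\end{document}
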